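# Cusum statistics of bounded transformations form a complete class for robust change point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust change point tests are often built from cusum statistics of bounded transformations of the data. We prove that asymptotically nothing else is needed. Suppose that an adversary who sees an absolutely regular time series of length $T$ may replace about $r\sqrt T$ of its values. Then every test, and every estimator with values in an interval, is matched up to an arbitrarily small error by a function of finitely many partial sums of bounded transformations of consecutive observations. The comparison holds simultaneously for all local alternatives in a given ball, so the number, times and directions of the changes may be unknown. The attainable worst case risks are exactly those of a Gaussian game. Transformations of single observations suffice for independent data, but not for a mean shift in a Gaussian AR(1) process with nonzero coefficient.

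## 1 Introduction

Robust tests for a change point have been built from signs (Page, 1955), ranks (Pettitt, 1979), M-residuals (Hušková and Marušiaková, 2012) and U-quantiles (Dehling et al., 2020). Dürre and Fried (2019) proposed a general recipe: apply a bounded function $\Psi$ to the observations and compute a cusum statistic from the results. Their concern is that outliers can both imitate and conceal a change. They derive the limit under stationarity and assess the power by simulation.

This leaves open whether a test of some entirely different form could be more powerful and equally robust. We show that asymptotically it cannot, once $\Psi$ may depend on consecutive observations and the functional applied to the partial sums is left free.

Let $\mathbf X=(X_1,\ldots,X_T)$ be a $p$-dimensional time series, and let $d_H(\mathbf x,\mathbf y)$ count the times at which two samples differ. The statistician receives an arbitrary $\mathbf y$ with $d_H(\mathbf X,\mathbf y)\le k_T$, where
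$$k_T/\sqrt T\to r\in(0,\infty).$$
At this order, outliers and sampling error have comparable effects. The positions and values of the outliers may depend on the whole sample, so isolated, patchy, additive and replacement outliers are all covered.

A *procedure* is a Borel function $\delta_T$ of the sample with values in $[0,1]$, for example a rejection probability or an estimate of the relative time of a change. Its worst case risk under a loss $\ell$ is
$$E\sup\{\ell(\delta_T(\mathbf y)):\ d_H(\mathbf X,\mathbf y)\le k_T\}.\tag{1}$$
The supremum is universally measurable, so (1) is well defined.

For a bounded, vector valued Borel function $\Psi$ on $(\mathbb R^p)^m$ write $\Psi_t=\Psi(X_t,\ldots,X_{t+m-1})$. Let $\bar\Psi$ be the mean of the $T'=T-m+1$ available values, and put
$$C_T(x)=\frac1{\sqrt T}\sum_{t=1}^{\lfloor T'x\rfloor}(\Psi_t-\bar\Psi),\qquad x\in[0,1].$$
A *cusum procedure* is one of the form
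$$F\Big(C_T\big(\tfrac1J\big),\ldots,C_T\big(\tfrac{J-1}J\big),\ \sqrt T(\bar\Psi-E\Psi_1)\Big).\tag{2}$$
Here $F$ is Lipschitz, the expectation refers to the stationary reference model, and $m,\Psi,J,F$ do not depend on $T$. We call the procedure *pure* if the last argument is absent. Our main result is that cusum procedures form an asymptotically complete class for the risk (1).

We turn to related work. Exact optimality results in robust statistics go back to Huber (1965, 1968) and Huber and Strassen (1973), and for shrinking neighbourhoods to Rieder (1978, 1994). The testing results among them concern independent observations and reduce the problem to a least favourable pair of distributions. This reduction is not available when the time of the change is unknown. The alternative is then not convex, and the adversary can place the outliers wherever the cusum process happens to be large. That seeing the data can help an adversary was shown for high-dimensional mean testing by Canonne et al. (2023).

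For time series, Künsch (1984) and Martin and Yohai (1986) developed influence functions, and Papantoni-Kazakos and Gray (1979) related robustness to transport distances between processes. Li and Yu (2021) and Tang et al. (2026) give minimax rates for change point detection with contaminated independent data. Hamming couplings are used for lower bounds by Acharya et al. (2021). Yu (2019) obtains Gaussian limits of Strassen's coupling problem for product measures.

Without outliers, our result corresponds to the representation theorem of Le Cam (1972); see also van der Vaart (1991). Two obstacles arise with outliers. The contaminated laws need not be contiguous to the model. Moreover, conditioning a robust procedure on finitely many statistics need not preserve its robustness. We overcome the second obstacle with a dimension-free bound for optimal couplings. We are not aware of an earlier complete class theorem for the risk (1) in this setting, even for independent observations.

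Section 2 states the assumptions and main theorems. Section 3 applies them to change point problems, and Section 4 summarizes. The proofs are in the appendix.

## 2 Theoretical results

We need one condition on the reference model.

**Assumption 1.** The process $(X_t)_{t\in\mathbb Z}$ is stationary with law $P$, and its coefficients of absolute regularity satisfy $\sum_{k\ge1}k^2\beta(k)<\infty$.

**Remark 1.** This is the rate used by Dürre and Fried (2019), with absolute regularity in place of strong mixing; see Bradley (2005) for both notions. No moments or densities are required.

Let $\mathcal S$ be the space of bounded real Borel functions of finitely many consecutive observations, with
$$\langle\psi,\chi\rangle=\sum_{t\in\mathbb Z}\operatorname{Cov}(\psi_0,\chi_t).$$
Thus $\|\psi\|^2$ is the long run variance. Let $\mathcal H$ be the separable Hilbert space obtained by factoring out null elements and completing. Let $\mathcal H_1$ be the closed subspace generated by functions of one observation.

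The *sensitivity* of $\psi\in\mathcal S$ is
$$\gamma(\psi)=\sup\Big|\sum_{t\in\mathbb Z}\{\psi_t(\mathbf x)-\psi_t(\mathbf y)\}\Big|,$$
where the supremum is over two-sided sequences that differ at one time. For $m=1$ it equals $\sup\psi-\inf\psi$. The dual seminorm on $\mathcal H$ is
$$\|\chi\|_*=\sup\{\langle\chi,\psi\rangle:\ \psi\in\mathcal S,\ \gamma(\psi)\le1\}.$$
Lemma 1 shows that it is continuous.

To describe changes over time we use $\mathbb H=L^2([0,1];\mathcal H)$, and identify $\mathcal H$ with its constant functions. Let $\mathbb S$ consist of the $\mathcal S$-valued functions that are constant on the intervals $((j-1)/J,j/J]$ for some $J$. For $f\in\mathbb S$ put $\gamma(f)=\max_x\gamma(f(x))$ and
$$Z_T(f)=\frac1{\sqrt T}\sum_t\{f(t/T)_t-Ef(t/T)_t\},$$
where the sum is over the windows inside the sample. By the central limit theorem for bounded mixing sequences (Ibragimov, 1962), these variables converge jointly in law to $Z(f)$. Here $Z$ is the centred Gaussian process on $\mathbb H$ with covariance $\langle\cdot,\cdot\rangle$.

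For $g\in\mathbb H$ define
$$\|g\|_*=\int_0^1\|g(x)\|_*\,dx=\sup\{\langle f,g\rangle:\ f\in\mathbb S,\ \gamma(f)\le1\}.\tag{3}$$
The second equality is clear for step functions and extends by continuity.

**Definition 1.** Let $P_T$ be the law of $\mathbf X$ under $P$. Laws $P_{T,h}$ have *score* $h\in\mathbb H$ if
$$\log\frac{dP_{T,h}}{dP_T}-Z_T(f)+\frac{\|h\|^2}2\to0$$
in $P_T$-probability, as first $T\to\infty$ and then $f\to h$ within $\mathbb S$.

**Remark 2.** This is local asymptotic normality.

- Such laws exist for every $h$: truncate and normalize $\exp Z_T(f_T)$, with $f_T\to h$ slowly. They are unique up to vanishing total variation distance.
- A constant score perturbs the whole series in the same way and represents the absence of a change.
- Consider a smooth Markov model whose score function $\Delta$ has four moments. A parameter change of size $\theta/\sqrt T$ at time $\tau T$ has score $\theta^\top\Delta\,1_{(\tau,1]}$. Multiple and gradual changes are described likewise.

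Let $\mathcal L$ be the set of convex functions on $[0,1]$ with Lipschitz constant at most one. We write $R_T(\delta_T,h,\ell)$ for the risk (1) when $\mathbf X\sim P_{T,h}$. The main result follows.

**Theorem 1.** *Let Assumption 1 hold and let $(\delta_T)$ be any sequence of procedures. For all $M,\varepsilon>0$ there is a cusum procedure $\delta^*_T$ such that*
$$\limsup_{T\to\infty}R_T(\delta^*_T,h,\ell)\le\limsup_{T\to\infty}R_T(\delta_T,h,\ell)+\varepsilon\tag{4}$$
*for all $h\in\mathbb H$ with $\|h\|\le M$ and all $\ell\in\mathcal L$.*

**Remark 3.** Both procedures face the same number of outliers. If $m,\Psi,J,F$ may change slowly with $T$, then (4) holds with $\varepsilon=0$ for all $h$. This follows by a diagonal argument over a countable dense set of pairs $(h,\ell)$, because limiting risks are uniformly Lipschitz in $h$ and $\ell$.

We can also identify the attainable risks. For a random variable $a=a(Z)$ and $g\in\mathbb H$, write $a_g=a(Z+g)$, where $(Z+g)(f)=Z(f)+\langle f,g\rangle$. Call a pair $(a,b)$ of $[0,1]$-valued functions of $Z$ *feasible* if
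$$a\le b_g\quad\text{almost surely, for each } g\text{ with }\|g\|_*\le2r.$$
Its risk is
$$R(a,b,h,\ell)=E\max\{\ell(a_h),\ell(b_h)\}.$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For any procedures $\delta_T$, every subsequence has a further subsequence and a feasible pair $(a,b)$ such that, along it, $\lim R_T(\delta_T,h,\ell)\ge R(a,b,h,\ell)$ for all $h\in\mathbb H$ and $\ell\in\mathcal L$.*

*(b) For every feasible pair and all $M,\varepsilon>0$ there is a cusum procedure with $\limsup R_T(\delta_T^*,h,\ell)\le R(a,b,h,\ell)+\varepsilon$ for all $\|h\|\le M$ and $\ell\in\mathcal L$.*

**Remark 4.** Feasible pairs describe the following game. An adversary sees $Z+h$ and adds some $g$ with $\|g\|_*\le r$. The statistician then applies a rule $\delta$. The essential infimum and supremum of $\delta_g$ over these $g$ form a feasible pair. Conversely, for a feasible pair the rule $\delta=\operatorname{ess\,sup}_{\|g\|_*\le r}a_g$ satisfies $a\le\delta_g\le b$ for all such $g$.

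The sample mean in (2) involves $P$. It can be dropped when the constant part of the score is a nuisance parameter and the following condition holds.

**Assumption 2.** The process is a Markov chain of finite order, and each of its finite-dimensional laws has the same null sets as the product of its marginals.

This covers independent observations with any distribution. It also covers VAR and ARCH processes with a positive innovation density, and hence the null models in the simulations of Dürre and Fried (2019).

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) In Theorem 1 the cusum procedure can be chosen pure if the right side of (4) is replaced by*
$$\sup_{c\in\mathcal H}\ \limsup_{T\to\infty}R_T(\delta_T,h+c,\ell)+\varepsilon.$$

*(b) If the observations are independent and only scores with values in $\mathcal H_1$ are considered, one can take $m=1$, both in Theorem 1 and in (a).*

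## 3 Application

Table 1 lists some problems covered by these results. In each of them the time, sign and direction of the change may be unknown.

| Problem | Score $h$ | Loss $\ell(y)$ | Meaning of the risk |
|---|---|---|---|
| Test, null hypothesis | constant | $y$ | robust level |
| Test, one change | $\Delta1_{(\tau,1]}$ | $1-y$ | one minus robust power |
| Test, several or gradual changes | nonconstant | $1-y$ | one minus robust power |
| Locating a change | $\Delta1_{(\tau,1]}$ | $\lvert y-\tau\rvert$ | expected worst case error |

*Table 1: Change point problems and their losses.*

**Corollary 1.** *Let Assumption 1 hold, let $H\subset\mathbb H$ be bounded, and assign a loss $\ell_h\in\mathcal L$ to each $h\in H$. Then*
$$\inf_{(\delta_T)}\ \sup_{h\in H}\ \limsup_{T\to\infty}R_T(\delta_T,h,\ell_h)=\inf_{(a,b)\text{ feasible}}\ \sup_{h\in H}R(a,b,h,\ell_h).$$
*The infimum on the left is unchanged if it is restricted to cusum procedures. If $H$ is finite, the finite sample minimax risk $\inf_{\delta_T}\max_hR_T(\delta_T,h,\ell_h)$ converges to the same value.*

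A test should keep its level under every short range dependent stationary process, not only near $P$. Estimating the long run covariance of $\Psi$ achieves this at no further asymptotic cost.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Let the tests $\delta_T$ have asymptotic robust level at most $\alpha\in(0,1)$ under every constant score. For all $M,\varepsilon>0$ there is a test, based only on the cusum process of a bounded transformation and a kernel estimator of its long run covariance, with the following properties.*

1. *Its asymptotic robust level is at most $\alpha$ under every process satisfying Assumption 1.*
2. *For $\|h\|\le M$, its asymptotic robust power under $P_{T,h}$ is at least $\inf_{c\in\mathcal H}\pi(h+c)-\varepsilon$. Here $\pi$ is the limit inferior of the robust power of $\delta_T$.*

Theorem 3(b) shows that transformations of single observations, as used by Dürre and Fried, lose nothing for independent data. One might expect the same for a mean shift in a Gaussian AR(1) process, where partial sums of the raw data are asymptotically sufficient in the absence of outliers. This expectation is wrong.

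**Theorem 4.** *Let $P$ be a standardized Gaussian AR(1) process with coefficient $0<|\rho|<1$. Let $\Delta(y)=\theta y$ with $\|\Delta\|_*>2r$, and test the score $0$ against the mean shift $h(x)=\operatorname{sign}(x-\frac12)\Delta$ at asymptotic robust level $\alpha\in(0,1)$. The supremum of the asymptotic robust power over cusum procedures with $m=1$ is strictly smaller than its supremum over all pure cusum procedures.*

In particular, no choice of the constant in Huber's function gives an optimal test for such a process.

## 4 Summary

With $O(\sqrt T)$ arbitrary outliers and contiguous alternatives, the search for robust change point tests and estimators can be confined to partial sums of bounded transformations. The exact limits on their performance are those of a Gaussian game, in which the outliers enter through the single seminorm (3).

The proof gives no bound on the window length or the number of transformations needed for a given $\varepsilon$, and the transformations depend on $P$ and $r$. It is restricted to real valued decisions, where constraints between pairs of samples suffice. We do not know whether absolute regularity can be weakened to strong mixing.

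## Appendix A. Proofs

Functions of samples are called Lipschitz with respect to $d_H$. The letter $C$ denotes constants that do not depend on $T$ or on block lengths.

Put $L_g=\exp\{Z(g)-\|g\|^2/2\}$. By the Cameron–Martin theorem, $Ea_g=E[aL_g]$, and for bounded $a$ the map $g\mapsto a_g$ is continuous from $\mathbb H$ to $L^2$. The likelihood ratios $dP_{T,h}/dP_T$ converge to $L_h$ jointly with $Z_T$. They are uniformly integrable because $EL_h=1$.

We use three facts about couplings.

**(T1)** For laws on $(\mathbb R^p)^n$, the minimum of $Ed_H$ over couplings of $\mu$ and $\nu$ equals $\sup\int u\,d(\nu-\mu)$ over Borel 1-Lipschitz $u$ (Villani, 2003, Theorem 1.14).

**(T2)** For laws $\mu,\nu$ on $\mathbb R^d$ and closed $D\subset\mathbb R^{2d}$, the maximal probability of $D$ under a coupling equals $\inf\{\mu(O)+\nu(O')\}$. The infimum is over open sets with $D\subset(O\times\mathbb R^d)\cup(\mathbb R^d\times O')$ (Strassen, 1965; Villani, 2003, Theorem 1.27).

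**(T3)** Let $c$ be smooth and uniformly convex on $\mathbb R^d$, and let $\mu,\nu$ be compactly supported and absolutely continuous. The optimal coupling for the cost $c(z'-z)$ is induced by a map $S$. There is a function $v(z)=\sup_{z'\in\operatorname{supp}\nu}\{w(z')-c(z'-z)\}$, finite everywhere, whose supremum is attained at $S(z)$ for $\mu$-almost all $z$ (Gangbo and McCann, 1996).

### A.1 What the outliers can do

The first part of the following lemma is a martingale coupling argument of the kind used by Chazottes et al. (2007).

**Lemma 1.** *Under Assumption 1 the following hold.*

*(a) Every Borel 1-Lipschitz $u=u(X_1,\ldots,X_n)$ satisfies $\|u-Eu\|_{L^3}\le C\sqrt n$.*

*(b) We have $\|\psi\|\le C\gamma(\psi)$ on $\mathcal S$, and hence $\|g\|_*\le C\|g\|$ on $\mathbb H$.*

*(c) For fixed $\chi\in\mathcal S$ with window length $m$, uniformly in $u$ as in (a),*
$$\operatorname{Cov}\Big(u,\sum_{t=1}^{n-m+1}\chi_t\Big)=\langle u,\chi\rangle+o(n).$$

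*Proof.* Let $\mathcal F_k=\sigma(X_t:t\le k)$. Let $b_{k,j}\le1$ be the total variation distance between the law of $(X_t)_{t\ge k+j}$ and its conditional law given $\mathcal F_k$. Then $Eb_{k,j}=\beta(j)$, so $D_k=2\sum_{j\ge1}b_{k,j}$ satisfies $ED_k^3\le24\sum_jj^2\beta(j)$.

Set the coordinates of a 1-Lipschitz function $v(x_{k+1},\ldots,x_n)$ to zero one after another. This writes $v$ as a constant plus $\sum_jv_j(x_{k+j},\ldots,x_n)$ with $|v_j|\le1$. Therefore, simultaneously for all such $v$,
$$|E(v\mid\mathcal F_k)-Ev|\le D_k.\tag{5}$$

Let $u^{(k)}(X_1,\ldots,X_k)$ be obtained from $u$ by integrating the remaining coordinates against their unconditional law. Then $|u^{(k)}-u^{(k-1)}|\le1$ and $|E(u\mid\mathcal F_k)-u^{(k)}|\le D_k$. The martingale differences of $u$ are thus bounded by $1+D_k+D_{k-1}$, and Burkholder's inequality gives (a).

For (b), pad the sample with zeros on both sides and sum $\psi_t-\psi(0)$ over all $t$. The result is $\gamma(\psi)$-Lipschitz and differs from the ordinary partial sum by a constant and a bounded term. Apply (a) and let $n\to\infty$.

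For (c), the omitted covariances come from at most $2m$ windows that overlap $[1,n]$ and from windows at distance $j\ge1$. The former are $O(\sqrt n)$. The latter are bounded by $C\min\{\sqrt n,n\beta(j)\}$, since $|u-Eu|\le n$. Their sum is $o(n)$ by dominated convergence. ∎

Next we show that about $\|g\|_*\sqrt T$ replacements shift the limit experiment by $g$.

**Proposition 1.** *For $g\in\mathbb S$ there are couplings of $\mathbf X\sim P_T$ and $\mathbf X'\sim P_{T,g}$ such that*
$$d_H(\mathbf X,\mathbf X')\le\{\|g\|_*+o_P(1)\}\sqrt T$$
*and $Z_T(f)(\mathbf X')-Z_T(f)(\mathbf X)\to\langle f,g\rangle$ in probability for every $f\in\mathbb S$.*

*Proof.* **Step 1: independent blocks.** Let $g$ have $J$ steps, and put $N=J\lfloor\log T\rfloor$ and $n=\lfloor T/N\rfloor-N$. Block $i\le N$ consists of the $n$ indices following $\lfloor(i-1)T/N\rfloor$. On it, $g(t/T)$ has a constant value $\chi^{(i)}$.

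Only $O(N^2)$ indices lie outside the blocks. Under $P_T$, the joint law of the blocks is within total variation distance $N\beta(N)\to0$ of $\mu^{\otimes N}$, where $\mu=P_n$.

Let $Z_{T,i}(f)$ be the part of $Z_T(f)$ that comes from windows inside block $i$. It is $CT^{-1/2}$-Lipschitz, and its $L^3(\mu)$ norm is $O(N^{-1/2})$. For all samples,
$$Z_T(f)=\sum_iZ_{T,i}(f)+O(N^2/\sqrt T).$$
Let $G_i$ be $Z_{T,i}(g)1\{|Z_{T,i}(g)|\le1/4\}$ minus its mean, and put $\nu_i=(1+G_i)\mu$. Then $|G_i|\le1/2$ and $\|G_i-Z_{T,i}(g)\|_{L^2}=O(N^{-3/4})$. Consequently
$$\sum_iE_\mu[G_iZ_{T,i}(f)]\to\langle f,g\rangle.\tag{6}$$

Since $\sum_iE|G_i|^3\to0$, we have under $\mu^{\otimes N}$, and hence under $P_T$,
$$\sum_i\log(1+G_i)=\sum_iZ_{T,i}(g)-\|g\|^2/2+o_P(1).$$
Thus $\prod_i(1+G_i)$ and $dP_{T,g}/dP_T$ differ by $o_P(1)$. Each is uniformly integrable under its own reference measure. Truncating both at a high level shows that the law of the blocks under $P_{T,g}$ is within total variation distance $o(1)$ of $\bigotimes_i\nu_i$.

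By maximal coupling and gluing, it suffices to couple the two product measures. We couple each pair $\mu,\nu_i$ optimally, independently over $i$. Denote the coupled blocks by $(Y_i,Y_i')$ and their distance by $d_i$.

**Step 2: expected cost.** A 1-Lipschitz function $u$ of a block belongs to $\mathcal S$ and has $\gamma(u)\le n$. By Lemma 1,
$$E_\mu[uG_i]\le T^{-1/2}\{n\|\chi^{(i)}\|_*+o(n)\}+C\sqrt n\,N^{-3/4}.$$
The last term is $o(n/\sqrt T)$. By (T1), $Ed_i\le C\sqrt T/N$ and
$$\sum_iEd_i\le\{\|g\|_*+o(1)\}\sqrt T.\tag{7}$$

**Step 3: concentration.** The event $A_i=\{d_i>\sqrt T N^{-1/8}\}$ has probability $q_i\le CN^{-7/8}$. The restriction of an optimal coupling to $A_i$ is optimal between its own marginals. These have mass $q_i$ and are dominated by $3\mu/2$. By (T1), Hölder's inequality and Lemma 1(a),
$$E[d_i;A_i]\le C\sqrt n\,q_i^{2/3}\le C\sqrt T\,N^{-13/12}.$$

Let $\xi_i$ be either $d_i/\sqrt T$ or $Z_{T,i}(f)(Y'_i)-Z_{T,i}(f)(Y_i)$. In both cases $|\xi_i|\le Cd_i/\sqrt T$. Hence
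$$\sum_iE[|\xi_i|;A_i]\le CN^{-1/12},\qquad\sum_i\operatorname{Var}(\xi_i1_{A_i^c})\le CN^{-1/8}.$$
So $\sum_i(\xi_i-E\xi_i)\to0$ in probability. The two claims follow from (6) and (7). ∎

*Proof of Theorem 2(a).* Let $\delta_T^-(\mathbf x)$ and $\delta_T^+(\mathbf x)$ be the infimum and supremum of $\delta_T$ over the ball of radius $k_T$ around $\mathbf x$. By convexity, the supremum in (1) equals $\max\{\ell(\delta_T^-),\ell(\delta_T^+)\}$.

Choose $f_1,f_2,\ldots\in\mathbb S$ dense in $\mathbb H$. Along a further subsequence, $((Z_T(f_i))_i,\delta_T^-,\delta_T^+)$ converges in law under $P_T$ to some $((Z(f_i))_i,V^-,V^+)$. Put $a=E(V^-\mid Z)$ and $b=E(V^+\mid Z)$. Le Cam's third lemma and Jensen's inequality give
$$\lim R_T(\delta_T,h,\ell)=E[L_h\max\{\ell(V^-),\ell(V^+)\}]\ge R(a,b,h,\ell).$$

It remains to prove feasibility. Take $g\in\mathbb S$ with $\|g\|_*<2r$ and the coupling of Proposition 1. With probability tending to one, the balls of radius $k_T$ around $\mathbf X$ and $\mathbf X'$ intersect, and then $\delta_T^-(\mathbf X)\le\delta_T^+(\mathbf X')$.

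Multiply this inequality by a nonnegative bounded continuous function $w$ of finitely many $Z_T(f_i)(\mathbf X)$ and pass to the limit. The second claim of Proposition 1 yields
$$E[a\,w(Z)]\le E[L_g\,b\,w(Z-g)]=E[b_g\,w(Z)].$$
Hence $a\le b_g$. By Lemma 1(b) and continuity of shifts, this extends to all $g\in\mathbb H$ with $\|g\|_*\le2r$. ∎

### A.2 Reduction to finitely many statistics

The set $\{\|g\|_*\le2r\}$ is in general unbounded in $\mathbb H$. A function close to $a$ or $b$ in $L^2$ may therefore react quite differently to the permitted shifts. The next lemma shows that shifts of bounded length suffice, whatever the dimension.

Its proof is McCann's (1997) Jacobian argument with a non-quadratic cost, as in Cordero-Erausquin et al. (2004). Without the constraint $B$, the bound is a form of Maurey's (1991) inequality. Transport under an order constraint plays a related role in Ferreira Pinto Jr. (2024).

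**Lemma 2.** *Let $\phi$ be the standard normal density on $\mathbb R^d$. Let $\mu,\nu$ be compactly supported laws with densities $p_0,p_1\le\phi/q$ for some $q>0$. Let $B$ be closed and convex. If $\mu$ and $\nu$ have a coupling $(z,z')$ with $z'-z\in B$ almost surely, then they have such a coupling that also satisfies*
$$E\exp(|z'-z|^2/8)\le1/q.\tag{8}$$

*Proof.* Let $c$ be smooth and uniformly convex with bounded Hessian. We first show that the optimal coupling for $c$ satisfies (8).

The function $v$ in (T3) is semiconvex. By Alexandrov's theorem it has a second order expansion, and $\nabla v$ is differentiable, almost everywhere. For $\mu$-almost every $z$, the function $v(\cdot)+c(S(z)-\cdot)$ is minimal at $z$. With $Q=\nabla^2c(S(z)-z)$, this gives
$$S(z)=z+(\nabla c)^{-1}(\nabla v(z)),\qquad Q+\nabla^2v(z)\succeq0.$$
Thus $DS=Q^{-1}(Q+\nabla^2v)$ is similar to a positive semidefinite matrix. The midpoint map $\bar S(z)=(z+S(z))/2$ therefore satisfies $\det D\bar S\ge\sqrt{\det DS}$.

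Let $D$ be a Borel set of full $\mu$-measure on which these statements hold. The map $\bar S$ is injective on $D$. Indeed, suppose that $\bar S(z_1)=\bar S(z_2)$ and put $e_i=S(z_i)-z_i$. Then
$$S(z_1)-z_2=S(z_2)-z_1=(e_1+e_2)/2.$$
Attainment of the suprema in (T3) gives $c(e_1)+c(e_2)\le2c((e_1+e_2)/2)$. Strict convexity forces $e_1=e_2$, and so $z_1=z_2$.

The area formula applies to both maps on $D$ (Ambrosio et al., 2008, Section 5.5). For $S$ it gives
$$\int_{D'}p_1(S)\det DS\ge\nu(S(D'))\ge\mu(D')$$
for all Borel $D'\subset D$. Hence $p_1(S)\det DS\ge p_0$ almost everywhere on $D$. For $\bar S$ it gives
$$1\ge\int_D\phi(\bar S)\det D\bar S\,dz\ge\int_De^{|S-z|^2/8}\sqrt{\phi(z)\phi(S)\det DS}\,dz\ge q\int e^{|S-z|^2/8}p_0\,dz.$$
This is (8).

Now let $c_k$ be a mollification of $\operatorname{dist}(\cdot,B)$ at scale $1/k$, plus $|\cdot|^2/k$. Then $c_k\to\operatorname{dist}(\cdot,B)$ locally uniformly, so by hypothesis the optimal costs tend to zero. Any weak limit of the optimal couplings satisfies (8) and has $z'-z\in B$ almost surely. ∎

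For $\mathcal K\subset\mathbb S$ put
$$B(\mathcal K)=\{g\in\mathbb H:\ |\langle f,g\rangle|\le2r\text{ for all }f\in\mathcal K\}.$$

**Proposition 2.** *Let $a,b$ be $[0,1]$-valued with $a\le b_g$ for every $g\in B(\mathcal K)$. For every $\eta>0$ there are $f_1,\ldots,f_s\in\mathcal K$ and a Lipschitz function $F:\mathbb R^s\to[0,1]$ such that $\zeta_s=(Z(f_1),\ldots,Z(f_s))$ satisfies, with probability at least $1-\eta$,*
$$a\le F(\zeta_s+y)\le b+\eta\qquad\text{for all }|y|_\infty\le r.\tag{9}$$

*Proof.* The case $\mathbb H=\{0\}$ is trivial, so assume otherwise. Let $f_1,f_2,\ldots$ be dense in $\mathcal K$, and write $B=B(\mathcal K)$. Choose an orthonormal basis of $\mathbb H$ and integers $d_s\uparrow\infty$ such that the first $d_s$ basis vectors span a space containing $f_1,\ldots,f_s$.

We identify $\mathbb H$ with the square summable sequences. Then $Z$ is a random element of $\mathbb R^{\mathbb N}$ with standard Gaussian law $\Gamma$. A superscript $n$ denotes the first $n$ coordinates.

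In the first three steps, $A$ and $A'$ are Borel sets with
$$\Gamma(A\cap(A'-g))=0\qquad\text{for every }g\in B.\tag{10}$$

**Step 1: one null set for all shifts.** Let $u_n(v)=\Gamma(A\mid Z^n=v)$, and define $u'_n$ likewise. After removing a null set from $A$, we may assume for every $z\in A$ that $z^n$ is a Lebesgue point of $u_n$ for all $n$ and that $u_n(z^n)\to1$. We do the same for $A'$.

We claim that $z'-z\notin B$ for all $z\in A$ and $z'\in A'$. Suppose that $g=z'-z\in\mathbb H$. A Gaussian shift changes probabilities by at most its length, so
$$\Gamma(A\cap(A'-g)\mid Z^n=v)\ge u_n(v)+u_n'(v+g^n)-1-\|g-g^n\|.$$
For large $n$, the right side has a positive average over small balls around $z^n$. By (10), $g\notin B$.

**Step 2: few pairs are linked in high dimension.** Choose compact $A_s,A_s'\subset\mathbb R^{d_s}$ whose cylinders differ from $A,A'$ by sets of $\Gamma$-measure tending to zero. Let
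$$D_s=\{(z,z')\in A_s\times A_s':\ |\langle f_i,z'-z\rangle|\le2r\text{ for }i\le s\}.$$
Let $q_s$ be the maximal probability of $D_s$ under a coupling of two standard normal vectors. We claim that $q_s\to0$.

Otherwise $q_s\ge q>0$ along a subsequence. Condition a maximizing coupling on $D_s$. Its marginals are concentrated on $A_s$ and $A_s'$ and have densities at most $\phi/q$. By Lemma 2 they have a coupling $(z_s,z_s')$ that is concentrated on $D_s$ and satisfies
$$E|z'_s-z_s|^2\le8\log(1/q).$$

Append the same independent standard normal coordinates to both vectors. Their laws on $\mathbb R^{\mathbb N}$ are dominated by $\Gamma/q$, so a subsequence converges in law to some $(z,z')$. By the domination, the marginals converge on every Borel set. Hence $z\in A$ and $z'\in A'$ almost surely.

By Fatou's lemma, $z'-z\in\mathbb H$ almost surely. Each constraint $|\langle f_i,z'-z\rangle|\le2r$ is closed and involves finitely many coordinates, so it passes to the limit. Thus $z'-z\in B$, which contradicts Step 1.

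**Step 3: separation.** By (T2) we can remove open sets of total measure $o(1)$ from $A_s$ and $A_s'$ so that no remaining pair lies in $D_s$. The remaining sets are compact. Their images under $z\mapsto(\langle f_i,z\rangle)_{i\le s}$ therefore have distance greater than $2r$ in the maximum norm.

Choose a Lipschitz function $F^{(s)}$ with values in $[0,1]$ that equals one on the closed $r$-neighbourhood of the first image and zero on that of the second. Outside an event of probability $o(1)$, we have for all $|y|_\infty\le r$
$$1_A(Z)\le F^{(s)}(\zeta_s+y)\le1-1_{A'}(Z).$$

**Step 4: level sets.** Take an integer $k\ge1/\eta$. For $j=0,\ldots,k-1$, the sets $A=\{a>j/k\}$ and $A'=\{b\le j/k\}$ satisfy (10). Let $F$ be the average of the $k$ corresponding functions $F^{(s)}$, with $s$ large. With probability at least $1-\eta$, for all $|y|_\infty\le r$,
$$a\le\frac{\#\{j:a>j/k\}}k\le F(\zeta_s+y)\le\frac{\#\{j:b>j/k\}}k\le b+\frac1k.\qquad∎$$

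*Proof of Theorems 2(b) and 1.* Let $\mathcal K=\{f\in\mathbb S:\gamma(f)\le1\}$. By (3), feasibility is the hypothesis of Proposition 2. Take the resulting $F$ and $f_1,\ldots,f_s$.

Let $\Psi$ collect all values of the $f_i$ on a common grid. Up to an error $O(T^{-1/2})$ that is uniform in the sample, $(Z_T(f_i))_{i\le s}$ is a linear function of the arguments in (2). Composing this linear function with $F$ defines a cusum procedure $\delta_T^*$.

Replacing one observation changes $Z_T(f_i)$ by at most $T^{-1/2}$. The only exceptions are a bounded number of times near the grid points, where the change is $O(T^{-1/2})$. So $k_T$ replacements change it by at most $r+o(1)$, and
$$\limsup R_T(\delta_T^*,h,\ell)\le E\Big[L_h\sup_{|y|_\infty\le r}\ell(F(\zeta_s+y))\Big]\le R(a,b,h,\ell)+\eta+e^{M^2/2}\sqrt\eta.\tag{11}$$
The last step uses convexity of $\ell$ on the event (9) and the Cauchy–Schwarz inequality on its complement. This proves Theorem 2(b). Together with Theorem 2(a) it gives Theorem 1. ∎

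### A.3 Pure cusum procedures

Let $K$ be the closure in $\mathcal H$ of $\{\psi\in\mathcal S:\gamma(\psi)\le1\}$. To eliminate the sample mean, we must turn linear relations in $\mathcal H$ into relations that hold for every sample.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\psi^{(1)},\ldots,\psi^{(J)}\in K$ have sum zero in $\mathcal H$. Then they can be approximated weakly by elements of $\mathcal S$ with sensitivity at most one whose sum vanishes pointwise.*

*Proof.* Let $q\ge1$ be an order of the chain and $\lambda$ the law of $X_1$. Fix $m$, put $Y=(X_1,\ldots,X_m)$, and let $\omega$ consist of the $q$ observations on each side of $Y$. For $\psi\in\mathcal S$ define
$$u_\psi(Y,\omega)=\sum_t\{E(\psi_t\mid Y,\omega)-E\psi_t\},\qquad v_\psi=u_\psi-E(u_\psi\mid\omega).$$
The series converges in $L^1$, and $E[ku_\psi]=\langle k,\psi\rangle$ for bounded $k(Y,\omega)$. The conditional law of the remaining observations depends only on $\omega$. Hence $v_\psi(\cdot,\omega)$ is defined everywhere, is $\gamma(\psi)$-Lipschitz, and is bounded by $m\gamma(\psi)$.

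Fix a finite partition of $\mathbb R^p$ into cells of positive $\lambda$-measure. Let $\bar v_\psi(\mathbf y)=\int v_\psi(\mathbf y,\omega)\,P(d\omega)$. Define $A\psi$ as $1/m$ times the conditional expectation of $\bar v_\psi$ under $\lambda^{\otimes m}$, given the cells of the $m$ coordinates. Since this is a product measure, $mA\psi$ is $\gamma(\psi)$-Lipschitz. Thus $A$ is linear, has finite-dimensional range, and satisfies $\gamma(A\psi)\le\gamma(\psi)$.

Suppose that $\psi_n\to0$ in $\mathcal H$ with bounded sensitivities. For bounded $k$,
$$E[kv_{\psi_n}]=\langle k-E(k\mid\omega),\psi_n\rangle\to0.$$
As the $v_{\psi_n}$ are uniformly bounded, $E[kv_{\psi_n}]\to0$ for all integrable $k$. By Assumption 2, each value of $A\psi_n$ is such an expectation, so $A\psi_n\to0$ uniformly. Therefore $A$ extends by continuity to $K$, and $\sum_jA\psi^{(j)}=0$ pointwise.

It remains to show that $\langle A\psi,\chi\rangle$ is close to $\langle\psi,\chi\rangle$, uniformly in $\gamma(\psi)\le1$. Since $K$ is bounded, it suffices to consider $\chi\in\mathcal S$.

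On bounded functions of $Y$, the functional $\langle\cdot,\chi\rangle$ is integration against an element of $L^1(\lambda^{\otimes m})$. Martingale convergence for this element shows that $\langle mA\psi-\bar v_\psi,\chi\rangle\to0$, uniformly in $\psi$, along refining partitions that generate the Borel sets up to null sets.

Next apply (5) in both time directions to the padded sums from the proof of Lemma 1(b), and let their range grow. This gives
$$|u_\psi(\mathbf y,\omega)-u_\psi(\mathbf y,\omega')|\le2q+D(\omega)+D(\omega'),$$
with $\|D\|_{L^3}\le C$ uniformly in $m$ and $\psi$. Hence $\operatorname{Var}(u_\psi-\bar v_\psi)\le C$. With $\Sigma$ the sum of the $\chi_t$ over windows inside $[1,m]$, Lemma 1(c) yields
$$\langle\bar v_\psi,\chi\rangle=\operatorname{Cov}(\bar v_\psi,\Sigma)+o(m)=\operatorname{Cov}(u_\psi,\Sigma)+o(m)=m\langle\psi,\chi\rangle+o(m).$$
Take $m$ large and then the partition fine. ∎

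*Proof of Theorem 3.* (a) Let $(a,b)$ be the pair from Theorem 2(a). We first make it invariant by the Hunt–Stein argument.

Average $(a_c,b_c)$ over constants $c$ drawn from the centred normal law with covariance $nI$ on the span of the first $n$ vectors of a basis of $\mathcal H$. Let $(\bar a,\bar b)$ be a weak $L^2$ limit point as $n\to\infty$. This pair is feasible. It is invariant under constant shifts, because a fixed shift $c'$ in one of the spans changes the averages by at most $\|c'\|/\sqrt n$ for large $n$. Convexity and weak lower semicontinuity of the risk give
$$R(\bar a,\bar b,h,\ell)\le\sup_{c\in\mathcal H}R(a,b,h+c,\ell).$$
Moreover, $\bar a\le\bar b_g$ for all $g$ in the closure $B'$ of $\{\|g\|_*\le2r\}+\mathcal H$.

Let $\mathcal K_0$ consist of the $f\in\mathcal K$ whose step values sum to zero pointwise. We claim that $B(\mathcal K_0)\subset B'$.

If $g\notin B'$, separation gives $f\in\mathbb H$ orthogonal to the constants, with $\langle f,g\rangle>2r$ and $\langle f,\cdot\rangle\le\|\cdot\|_*$. By (3) and the bipolar theorem, $f$ lies in the closure of $\mathcal K$. Averaging $f$ over a fine grid preserves $\langle f,g\rangle>2r$ and produces step values in $K$ with sum zero. Lemma 3 then gives $f'\in\mathcal K_0$ with $\langle f',g\rangle>2r$. So $g\notin B(\mathcal K_0)$, which proves the claim.

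Apply Proposition 2 to $(\bar a,\bar b)$ and $\mathcal K_0$, and conclude as in (11). For $f\in\mathcal K_0$ the coefficient of the sample mean vanishes, so the procedure is pure.

(b) For independent observations, the orthogonal projection onto $\mathcal H_1$ is
$$\Pi\psi(y)=\sum_t\{E(\psi_t\mid X_0=y)-E\psi_t\},$$
and $\gamma(\Pi\psi)\le\gamma(\psi)$. Let $\mathcal K'$ be $\mathcal K$ or $\mathcal K_0$. Then $\Pi\mathcal K'\subset\mathcal K'$, and $g\in B(\Pi\mathcal K')$ implies $\Pi g\in B(\mathcal K')$.

Replace the relevant pair by its conditional expectation given the restriction of $Z$ to $L^2([0,1];\mathcal H_1)$. The new pair satisfies the hypothesis of Proposition 2 for $\Pi\mathcal K'$. By Jensen's inequality its risk has not increased for scores with values in $\mathcal H_1$. Now (11) gives a procedure with $m=1$. ∎

### A.4 Proofs for Section 3

*Proof of Corollary 1.* The two inequalities are the two parts of Theorem 2. For the last claim, use part (b) for the limit superior. For the limit inferior, apply part (a) to nearly minimax procedures along a subsequence that attains it. ∎

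*Proof of Corollary 2.* Take $\delta_T^*$, $F$ and $\Psi$ from the proof of Theorem 3(a), with accuracy $\varepsilon'$. Under any process satisfying Assumption 1, the arguments of $F$ converge to a centred normal vector $\zeta_U$. Its law depends continuously on the long run covariance $U$ of $\Psi$. Hence
$$\alpha(U)=E\sup_{|y|_\infty\le r}F(\zeta_U+y)$$
is continuous and bounds the asymptotic robust level.

Let $\hat U$ be the Bartlett kernel estimator with bandwidth $T^{1/3}$. It is positive semidefinite and consistent (de Jong and Davidson, 2000), also under contiguous alternatives. As $\Psi$ is bounded, $k_T$ replacements change it by $O(T^{1/3}k_T/T)\to0$. The test
$$\delta_T^*\cdot\frac{\alpha}{\max\{\alpha,\alpha(\hat U)\}}$$
therefore has the first property. At $P$, (11) gives $\alpha(U)\le\alpha+\varepsilon'$. The extra factor thus costs at most $\varepsilon'/\alpha$ in power, which proves the second property for small $\varepsilon'$. ∎

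*Proof of Theorem 4.* Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $e(x)=\operatorname{sign}(x-\frac12)$. Let $g^*$ be the point of $\{g\in\mathcal H:\|g\|_*\le2r\}$ nearest to $\Delta$, and put $\psi^*=\Delta-g^*\ne0$. By the bipolar theorem,
$$\psi^*\in\kappa K,\qquad\text{where }2r\kappa=\langle\psi^*,g^*\rangle>0.$$

Approximate $\psi^*$ by $\psi\in\mathcal S$ with $\gamma(\psi)\le\kappa$. Consider Lipschitz approximations from below to the test that rejects when $Z_T(e\psi)>r\kappa+z_\alpha\|\psi\|$. They give pure cusum tests of robust level $\alpha$ whose asymptotic robust power is at least $\Phi(\|\psi^*\|-z_\alpha)$, up to an arbitrarily small error.

Now consider a cusum test with $m=1$ and limit $\delta(Z)$. By Proposition 1 and contiguity, the adversary can add a shift arbitrarily close to $eg^*/2$ under the null hypothesis and subtract it under the alternative. Thus $E\delta_{eg^*/2}\le\alpha$, and the robust power is at most $E\delta_{h-eg^*/2}$. By the Neyman–Pearson lemma this is at most $\Phi(\|\Pi\psi^*\|-z_\alpha)$, where $\Pi$ projects onto $\mathcal H_1$. It therefore suffices to show that $\psi^*\notin\mathcal H_1$.

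Suppose that $\psi^*\in\mathcal H_1$. Hermite expansion identifies $\mathcal H_1$ with the square integrable functions of one normal variable, modulo constants. Take $\psi_n\to\psi^*$ with $\gamma(\psi_n)\le\kappa$. In the notation of Lemma 3 with $m=q=1$, the functions $v_{\psi_n}$ converge weakly to $\psi^*(X_1)-E(\psi^*(X_1)\mid\omega)$. So $\psi^*$ has essential oscillation at most $\kappa$, and we choose a version with values in $[0,\kappa]$. The centred version of $g^*$ is then $g^*(y)=\theta y+c_0-\psi^*(y)$ for some $c_0$.

We have $\langle g^*,\psi\rangle\le2r\gamma(\psi)$ on $\mathcal S$ and $\langle g^*,\psi^*\rangle=2r\kappa$. Consequently
$$\langle g^*,\chi\rangle\le0\quad\text{whenever }\gamma(\psi^*+\xi\chi)\le\kappa\text{ for some }\xi>0.\tag{12}$$

For a bounded set $A$ let $\chi_{A,n}=\prod_{t=1}^n1_A(x_t)$. If $A\subset\{\psi^*\ge\eta\}$ with $\eta>0$, then (12) applies to $-\chi_{A,n}$ with $\xi=\eta/n$. Indeed, a replacement can raise the sum of this function only by removing a value in $A$, and it then raises the sum of $\psi^*$ by at most $\kappa-\eta$. Likewise, (12) applies to $\chi_{A,n}$ if $A\subset\{\psi^*\le\kappa-\eta\}$.

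Let $Q$ be the transition operator and $w=\sum_{j\ge1}Q^jg^*$. Then $w=Q(g^*+w)$ is real analytic. Reversibility gives
$$\langle g^*,\chi_{A,n}\rangle=E\Big[\chi_{A,n}\Big\{\sum_{t=1}^ng^*(X_t)+w(X_1)+w(X_n)\Big\}\Big].$$
If $g^*$ has one sign and is bounded away from zero on $A$, the sum dominates for large $n$. By (12), it follows that almost everywhere $g^*\ge0$ on $\{\psi^*>0\}$ and $g^*\le0$ on $\{\psi^*<\kappa\}$.

On the interval $I=\{y:0<\theta y+c_0<\kappa\}$ this forces $0<\psi^*<\kappa$ and $g^*=0$. Applying (12) with $n=1$ and both signs now gives $w=0$ on $I$. By analyticity $w=0$ everywhere, so $Qg^*=0$. Since $\rho\ne0$, the operator $Q$ is injective, and hence $g^*=0$. This is impossible, because $\psi^*$ is bounded and $\Delta$ is not. ∎
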